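# Extreme Subsets under Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A symmetric submodular function $f$ on $n$ elements has fewer than $2n$ extreme subsets, and Nagamochi showed how to find them with minimum degree orderings. In this paper, we treat all *$\alpha$-perturbations* of $f$ at once. These are the symmetric functions $g$ for which $g-f$ and $\alpha f-g$ are submodular. For example, one arises when each hyperedge weight of a hypergraph is multiplied by its own factor in $[1,\alpha]$. We prove that the $\alpha$-perturbations of $f$ have only $n^{O(\alpha)}$ extreme subsets in total, and that a family of this size containing all of them can be computed deterministically with $n^{O(\alpha)}$ operations and evaluations of $f$. The exponent is optimal up to a constant factor. In particular, the family contains a minimum cut of every $\alpha$-perturbation. For graphs, such a list of cuts follows from Karger's bound on near-minimum cuts, but that bound fails already for hypergraphs. As applications, for fixed $\alpha$ we solve cut problems exactly with nonlinear costs whose slopes lie in $[1,\alpha]$, and with any number of objectives that are $\alpha$-perturbations of a given function.

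## 1 Introduction

Let $V$ be a set of $n\ge 2$ elements. A function $f:2^V\to\mathbb R$ is *symmetric* if $f(X)=f(V-X)$ for all $X$, and *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$. Cut functions of graphs and hypergraphs with nonnegative weights have both properties. A *minimum cut* of $f$ is a nonempty proper subset of least value. A nonempty proper subset $X$ is *extreme* if

$$f(Y)>f(X)\quad\text{whenever }\emptyset\ne Y\subsetneq X. \tag{1}$$

Extreme subsets go back to the work of Watanabe and Nakamura [22] on connectivity augmentation. Every nonempty proper subset contains an extreme subset of no larger value. Hence one short list answers every minimization problem whose feasible sets are closed under taking subsets (see also [8]). Queyranne [19] gave a combinatorial algorithm for a minimum cut of a symmetric submodular function, and Nagamochi [16] found the whole list within the same time bound.

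The list describes a single function, and an arbitrarily small change of weights can alter it. Suppose that each weight is known only up to a factor $\alpha$, as in the perturbation model of Bilu and Linial [4]. Is there still a short list that serves all possible weights?

For minimum cuts of graphs, this is settled by Karger's theorem. A minimum cut for the perturbed weights is within a factor $\alpha$ of the minimum for the original weights. A connected graph has $O(n^{2\alpha})$ such cuts [13], and they can be listed deterministically [2, 17]. For hypergraphs of rank $r$, the bound becomes $O(2^{\alpha r}n^{2\alpha})$ [15]. No argument of this kind works in general. If a hyperedge $V$ of weight $1$ is added to a complete graph of total weight $\varepsilon$, then all $2^{n-1}-1$ cuts are within a factor $1+\varepsilon$ of the minimum.

Several results are known beyond bounded rank. Random contraction finds exact minimum cuts and $k$-cuts of hypergraphs [7]. For an integer-valued symmetric submodular function, Oum and Sokołowski [18] encode all sets of value $k$ in size $n^{O(k)}$, so their exponent depends on the value itself. For a fixed number of weight functions on a hypergraph, multiobjective cut problems were raised in [3], and a quasi-polynomial algorithm was given in [6]. We know of no earlier polynomial answer to the above question for any fixed $\alpha>1$, even for minimum cuts of hypergraphs.

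In this paper, we answer it for every symmetric submodular function $f$. Call a symmetric function $g$ an *$\alpha$-perturbation* of $f$ if $g-f$ and $\alpha f-g$ are submodular. If $f=\sum_i f_i$ with any number of symmetric submodular summands, then $\sum_i w_if_i$ is an $\alpha$-perturbation whenever all $w_i\in[1,\alpha]$. From values of $f$ alone, we compute a family $\mathcal L$ of $n^{O(\alpha)}$ sets with the following property:

> Every nonempty proper subset $X$ contains a nonempty set $Y\in\mathcal L$ such that $g(Y)\le g(X)$ for all $\alpha$-perturbations $g$ of $f$ simultaneously.

Thus $\mathcal L$ contains every extreme subset, and a minimum cut, of every $\alpha$-perturbation. The exponent must grow linearly with $\alpha$, even for graphs.

The hypothesis cannot be weakened to the pointwise bounds $f\le g\le\alpha f$. Indeed, let $f$ be the cut function of the single hyperedge $V$. Adding hyperedges $X$ and $V-X$ of tiny weight makes an arbitrary bipartition $\{X,V-X\}$ the unique minimum.

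The proof uses two new tools. The first is a short list of *block orderings* from which any set can be recovered once its weakly attached blocks are known. The second is an *anchor pair*, a pair of sets whose deletion removes the effect of heavy terms such as the hyperedge $V$ above.

We also use several known ideas. Deleting a set from a symmetric submodular function, and computing the extreme subsets that supply our anchors, come from [16]. Guessing a few terminals and computing minimum cuts between them follows [2, 5]. Our potential argument is in the spirit of conditioning to reduce mutual information [20], and contracting sets that a small cut can hardly split is reminiscent of [14].

Section 2 defines $\alpha$-extreme subsets and states the main theorem. Section 3 introduces block orderings, and Section 4 constructs anchor pairs. Section 5 gives the algorithm and its applications. Section 6 makes concluding remarks.

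## 2 Preliminaries

Throughout, $f$ is symmetric and submodular. After subtracting a constant we have $f(\emptyset)=0$, and hence $f\ge0$. We write $\bar X=V-X$, and $T_f$ for the time of one evaluation of $f$. Arithmetic operations have unit cost. We use the fact that a submodular function can be minimized with a number of evaluations and operations polynomial in $n$ [9, 21].

For pairwise disjoint sets $A,B,C$, define

$$f(A\mid C)=f(A\cup C)-f(C),\qquad I(A;B\mid C)=f(A\mid C)-f(A\mid B\cup C),$$

and put $I(A;B)=I(A;B\mid\emptyset)$. By submodularity, $f(A\mid C)$ does not increase when $C$ grows, so $I\ge 0$. The quantity $I(A;B\mid C)$ is symmetric in $A$ and $B$, and it satisfies the chain rule

$$I(A\cup A';B\mid C)=I(A;B\mid C)+I(A';B\mid A\cup C). \tag{2}$$

In particular, it is nondecreasing in $A$ and in $B$. For pairwise disjoint $A,B,C,D$, we have

$$I(A;B\mid C)\le f(A\mid C)+f(A\mid D),\quad\text{with equality if }A\cup B\cup C\cup D=V. \tag{3}$$

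Indeed, if the four sets cover $V$, then symmetry gives $f(A\mid B\cup C)=-f(A\mid D)$. The general case follows by enlarging $B$.

Let a nonempty proper subset $X$ be partitioned into $Y,P,Q$, where empty parts are allowed. Define

$$\mathrm{in}_f(Y,P,Q)=\tfrac12\big(I(Y;P\mid Q)+I(Y;Q\mid P)\big),$$

$$\mathrm{ex}_f(Y,P,Q)=\tfrac12\big(I(P;\bar X\mid Y)+I(Q;\bar X\mid Y)\big).$$

Put $M=f(Y\cup P)+f(Y\cup Q)+2f(P\cup Q)-f(P)-f(Q)$. Expanding by (3) gives $2\,\mathrm{in}_f=M-2f(X)$ and $2\,\mathrm{ex}_f=M-2f(Y)$. Hence

$$f(Y)-f(X)=\mathrm{in}_f(Y,P,Q)-\mathrm{ex}_f(Y,P,Q). \tag{4}$$

For $\alpha\ge1$, we call $X$ an *$\alpha$-extreme subset* if

$$\mathrm{ex}_f(Y,P,Q)<\alpha\,\mathrm{in}_f(Y,P,Q)\quad\text{for all such partitions with }\emptyset\ne Y\ne X. \tag{5}$$

Let $\mathcal X_\alpha(f)$ be the family of these sets. It grows with $\alpha$, and by (4) the $1$-extreme subsets are exactly the extreme subsets.

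In a graph, $\mathrm{in}_f$ is the weight between $Y$ and $X-Y$, and $\mathrm{ex}_f$ is the weight between $X-Y$ and $\bar X$. There, $X$ is $\alpha$-extreme exactly when it becomes extreme after the edges inside it are multiplied by $\alpha$.

**Lemma 1** *Every nonempty proper subset $X$ contains an $\alpha$-extreme subset $Y$ such that $g(Y)\le g(X)$ for all $\alpha$-perturbations $g$ of $f$. In particular, every extreme subset of an $\alpha$-perturbation belongs to $\mathcal X_\alpha(f)$.*

PROOF: If $X$ is $\alpha$-extreme, take $Y=X$. Otherwise some partition $Y,P,Q$ violates (5). Both $\mathrm{in}_f$ and $\mathrm{ex}_f$ are linear in $f$ and nonnegative for submodular $f$. Thus, for this partition, every $\alpha$-perturbation $g$ satisfies

$$\mathrm{ex}_g\ge\mathrm{ex}_f\ge\alpha\,\mathrm{in}_f\ge\mathrm{in}_g.$$

By (4), $g(Y)\le g(X)$. Now apply induction to the smaller set $Y$. ∎

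Our main result is the following.

**Theorem 2** *Let $f$ be a symmetric submodular function on $n\ge2$ elements, and let $\alpha\ge1$. A family $\mathcal L\supseteq\mathcal X_\alpha(f)$ of $n^{O(\alpha)}$ nonempty proper subsets can be computed deterministically in $n^{O(\alpha)}T_f$ time. The constants in the exponents are absolute.*

The family $\mathcal L$ may also contain sets that are not $\alpha$-extreme. The linear dependence on $\alpha$ is necessary.

**Lemma 3** *Let $\alpha>1$ and $r=\lceil\alpha\rceil$. For infinitely many $n$, there is an $n$-vertex graph with at least $(n/r)^r$ cuts, each of which is the unique minimum cut of some $\alpha$-perturbation, up to complementation.*

PROOF: See the Appendix. ∎

We use the case $\alpha=1$ as a subroutine.

**Theorem 4** [16] *The extreme subsets of a symmetric submodular function form a laminar family, so there are fewer than $2n$ of them. They can be computed in $O(n^3T_f)$ time.*

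For disjoint $C,D\subseteq V$, define a function on $V-(C\cup D)$ by

$$f^{C,D}(Z)=\tfrac12\big(f(Z\mid C)+f(Z\mid D)\big).$$

For $D=\emptyset$, this is the deletion operation of [16] up to normalization.

**Lemma 5** *The function $f^{C,D}$ is symmetric and submodular, and vanishes at $\emptyset$.*

PROOF: Both summands are submodular and vanish at $\emptyset$. With $U=V-(C\cup D)$, equation (3) gives $2f^{C,D}(Z)=I(Z;U-Z\mid C)$, which is symmetric in $Z$ and $U-Z$. ∎

## 3 Block Orderings

The orderings in [10, 16, 19] add one element at a time, guided by marginal values. We add blocks of elements instead, and require nearly all marginal values to be small.

A *block ordering* is an ordered partition $\pi=(Z_1,\dots,Z_p)$ of $V$ into nonempty sets. We write $Z_{<i}=Z_1\cup\dots\cup Z_{i-1}$, and use similar notation for other ranges and other sequences. Fix an integer $L\ge1$. A pair $(\pi,\eta)$ with $\eta\ge0$ *fits* a set $X\subseteq V$ if

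- (F1) $X$ is a union of blocks;
- (F2) $f(X)/(2L)\le\eta\le f(X)/L$;
- (F3) $f(Z_i\mid Z_{<i})\le\eta$ for all but at most $16L$ indices $i$.

**Theorem 6** *A list $\Pi(f,L)$ of $n^{O(L)}$ pairs can be computed in $n^{O(L)}T_f$ time so that every $X\subseteq V$ is fitted by some pair in the list.*

No assumption on $X$ is made here. The proof needs two lemmas.

**Lemma 7** *One can compute in polynomial time $O(n^2\log n)$ numbers such that, for every $X\subseteq V$, one of them, $\kappa$, satisfies $f(X)\le\kappa\le2f(X)$.*

PROOF: For $u\ne v$, let $W_{uv}$ minimize $f$ among the sets containing $u$ but not $v$. Take $0$ and the numbers $2^jf(W_{uv})$ for $0\le j\le\lceil2\log_2n\rceil$. The number $0$ serves $\emptyset$ and $V$.

For any other $X$, let $\lambda=\max\{f(W_{uv})\mid u\in X,\ v\notin X\}$, so that $\lambda\le f(X)$. We have $X=\bigcup_{u\in X}\bigcap_{v\notin X}W_{uv}$. Since $f\ge0$, both $f(A\cup B)$ and $f(A\cap B)$ are at most $f(A)+f(B)$. Hence $f(X)\le n^2\lambda$, and the claim follows. ∎

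Fix one such number $\kappa$, and put $K=16L$ and $\varepsilon=2\kappa/K$. For $1\le j\le n$, define

$$\phi(j)=2+2j-\lfloor\log_n j!\rfloor,\qquad \psi(j)=\varepsilon\min\{\phi(j),K\}. \tag{6}$$

Note that $\phi(j)\ge2+j$ and $\psi(1)=4\varepsilon$.

While building an ordering, we maintain the union $S$ of the blocks chosen so far and a partition of $V-S$ into *clusters*. A nonempty family of $q$ clusters with union $Z$ is *light* if $f(Z\mid S)\le\psi(q)$. The family of all clusters is light, because $f(V-S\mid S)=-f(S)\le0$. Hence an inclusionwise minimal light family exists whenever $S\ne V$.

**Lemma 8** *Divide a minimal light family of $q$ clusters into two nonempty subfamilies, with sizes $j$ and $q-j$ and unions $Z$ and $Z'$. If $I(Z;Z'\mid S)\le K\varepsilon$, then*

$$I(Z;Z'\mid S)>\varepsilon\log_n\Big(n\binom qj\Big).$$

PROOF: Neither subfamily is light, so

$$I(Z;Z'\mid S)=f(Z\mid S)+f(Z'\mid S)-f(Z\cup Z'\mid S)>\psi(j)+\psi(q-j)-\psi(q).$$

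If $\phi(j)\le K$ and $\phi(q-j)\le K$, the right side is at least

$$\varepsilon\big(\phi(j)+\phi(q-j)-\phi(q)\big)\ge\varepsilon\Big(1+\log_n\binom qj\Big).$$

Otherwise we may assume $\phi(q-j)>K$. Then $\psi(q-j)=K\varepsilon\ge\psi(q)$, and therefore $\psi(j)<I(Z;Z'\mid S)\le K\varepsilon$. It follows that $\psi(j)=\varepsilon\phi(j)\ge\varepsilon(2+j)$. This suffices, since $\binom qj\le n^j$. ∎

**Proof of Theorem 6** For each $\kappa$ from Lemma 7, we explore all runs of the following branching procedure. Start with the empty ordering, singleton clusters and *cost* $1$. While clusters remain, choose a minimal light family by a fixed rule. Let $q$ be its size.

- If $q=1$, append its cluster to the ordering as a block.
- If $q\ge2$, branch in two ways. Either *merge* its clusters into one cluster, or *split* it. A split chooses $j$ of its clusters, where $0<j<q$, appends their union as one block, and multiplies the cost by $n\binom qj$. It is allowed only if the cost remains at most $n^K$.

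Appended clusters move to $S$. Each run outputs its ordering together with $\eta=4\varepsilon=\kappa/(2L)$.

*Correctness.* Given $X$, take $\kappa$ with $f(X)\le\kappa\le2f(X)$. Then (F2) holds. Consider the run that merges when the chosen family lies entirely in $X$ or entirely in $\bar X$, and otherwise splits off the clusters in $X$. No cluster or block of this run meets both $X$ and $\bar X$, so (F1) holds.

We check that its splits are allowed. The potential

$$\Psi=I(X-S;\bar X-S\mid S)$$

is nonnegative, and initially it equals $2f(X)\le K\varepsilon$. By (2), appending a block $Z\subseteq X$ lowers it by $I(Z;\bar X-S\mid S)$, and similarly for a block in $\bar X$. Thus $\Psi$ never increases.

At a split with unions $Z\subseteq X$ and $Z'\subseteq\bar X$, we have $I(Z;Z'\mid S)\le\Psi\le K\varepsilon$. By Lemma 8, the potential drops by more than $\varepsilon\log_n(n\binom qj)$. So if any split occurs, then $\varepsilon>0$, and the cost stays below $n^K$. Each split multiplies the cost by at least $n$, so there are at most $K$ splits. Every other block is a light cluster and has marginal value at most $\psi(1)=\eta$. This proves (F3).

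*Number of runs.* Each step reduces the number of clusters, so a run has at most $n$ steps and at most $n-1$ merges. Choose a run at random as follows. At a branching, merge with probability $1-1/n$. Otherwise choose $j$ uniformly, then choose $j$ clusters uniformly, and abort if this split is not allowed. A given split has probability at least $(n\binom qj)^{-2}$. Hence every complete run has probability at least $e^{-1}n^{-2K}$, and there are at most $en^{2K}$ runs.

*Running time.* It remains to find a minimal light family. If some light family has fewer than $K$ clusters, find a smallest one by exhaustive search. Otherwise every light family has size $q\ge K$, and for these sizes $\psi(q)=K\varepsilon$. We can then test whether a given collection of clusters contains a light family: force each choice of $K$ clusters in turn, and minimize the submodular function $f(\cdot\mid S)$ over the other clusters of the collection. Discard clusters one at a time for as long as a light family remains. What is left is a minimal light family. This takes $n^{K+O(1)}T_f$ time. ∎

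We next recover $X$ from a pair that fits it. Let $\mathcal H$ be a set of blocks and $J$ a set of indices. The procedure $\mathrm{Decode}(f,\pi,\eta,\mathcal H,J)$ scans the blocks in order, keeping the union $B$ of the blocks rejected so far. It proposes to accept $Z_i$ if

$$Z_i\in\mathcal H\quad\text{or}\quad f(Z_i\mid B)>2\eta,$$

and to reject it otherwise. It reverses the proposal if $i\in J$. Finally, it returns the union of the accepted blocks.

Call a block $Z$ *loose* if $Z\subseteq X$ and $f(Z\mid\bar X)\le2f(X)/L$.

**Lemma 9** *Let $(\pi,\eta)$ fit $X$. Suppose that the blocks of $\mathcal H$ outside $X$ and the loose blocks not in $\mathcal H$ number at most $t$ in total. Then $X=\mathrm{Decode}(f,\pi,\eta,\mathcal H,J)$ for some $J$ with $|J|\le20L+t$.*

PROOF: Put $B_i=Z_{<i}-X$. Let $J$ be the set of indices $i$ at which the proposal computed with $B=B_i$ disagrees with $X$. With this $J$, the procedure returns $X$.

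Suppose that $i\in J$ and $Z_i\subseteq X$. Then $Z_i\notin\mathcal H$ and $f(Z_i\mid\bar X)\le f(Z_i\mid B_i)\le2\eta$, so $Z_i$ is loose.

Suppose that $i\in J$ and $Z_i\subseteq\bar X$. Then $Z_i\in\mathcal H$, or $i$ is one of the at most $16L$ exceptions in (F3), or

$$I(Z_i;X\mid B_i)\ge f(Z_i\mid B_i)-f(Z_i\mid Z_{<i})>\eta.$$

By (2), the left sides sum over all blocks outside $X$ to $I(\bar X;X)=2f(X)\le4L\eta$. So the last case occurs at most $4L$ times. ∎

## 4 Anchor Pairs

Lemma 9 works at the scale $f(X)/L$. An $\alpha$-extreme subset may be held together at a much smaller scale, because heavy hyperedges can contribute almost equally to $X$ and to its parts. This section identifies that scale and removes the heavy contribution.

Replacing $\alpha$ by $\lceil\alpha\rceil$, we assume that $\alpha$ is an integer, and put $k=4\alpha$. Fix an $\alpha$-extreme subset $X$ with $|X|\ge3k$. For $Y\subseteq X$, let $a(Y)$ be the minimum of $\mathrm{in}_f(Y,P,Q)$ over the partitions $P,Q$ of $X-Y$. By (3),

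$$a(Y)=f(Y\mid\bar X)+\tfrac12\min_{P\subseteq X-Y}I(Y;\bar X\mid P), \tag{7}$$

where $f(Y\mid\bar X)=f(X-Y)-f(X)$. In particular, $f(Y\mid\bar X)\le a(Y)$. Also put

$$b(Y)=f(\bar X\mid Y)=f(X-Y)-f(Y).$$

This function is nonincreasing in $Y$.

Let $\emptyset\ne Y\subsetneq X$. Applying (4) and (5) to a partition attaining $a(Y)$ gives

$$a(Y)>0,\qquad f(X)-f(Y)\le(\alpha-1)a(Y),\qquad b(Y)\le\alpha\,a(Y). \tag{8}$$

The third inequality is the sum of the second and $f(Y\mid\bar X)\le a(Y)$. For pairwise disjoint $Y,Y',Z\subseteq X$, inequality (3) gives

$$0\le I(Z;\bar X\mid Y)\le b(Y)+b(Y'). \tag{9}$$

The *scale* of $X$ is

$$\delta=\min\frac1{3k}\sum_{j=1}^{3k}a(Y_j),$$

where $Y_1,\dots,Y_{3k}$ range over pairwise disjoint nonempty subsets of $X$. By (8), $\delta>0$. The algorithm will not need to know $\delta$.

**Lemma 10** *The set $X$ does not contain $3k$ pairwise disjoint nonempty subsets $Z$ with $f(Z\mid\bar X)\le\delta/2$.*

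PROOF: Suppose that $Z_1,\dots,Z_{3k}$ are such subsets, in nondecreasing order of $a$. Let $x$ be the average of $a(Z_t)$ over $t\ge3$. Then $x\ge\delta$ and $x\ge a(Z_2)\ge a(Z_1)$. For $t\ge3$, equation (7) gives

$$a(Z_t)\le\delta/2+\tfrac12I(Z_t;\bar X\mid Z_2\cup\dots\cup Z_{t-1}).$$

By (2), (9) and (8), these values of $I$ sum to at most $b(Z_1)+b(Z_2)\le2\alpha x$. Since $3k-2\ge10\alpha$, we obtain $x\le\delta/2+x/10$. This contradicts $x\ge\delta>0$. ∎

Two disjoint nonempty sets $R,R'\subseteq X$ form an *anchor pair* of $X$ if

$$a(R)\le12\delta,\qquad a(R')\le12\delta,\qquad I(R;R'\mid\bar X)\le8\delta,\qquad R\cup R'\ne X.$$

**Theorem 11** *One can compute in $n^{O(\alpha)}T_f$ time a family $\mathcal R$ of $n^{O(\alpha)}$ sets that contains an anchor pair of every $\alpha$-extreme subset with at least $3k$ elements.*

We first show how $a$ changes when several sets are trimmed by one cut.

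**Lemma 12** *Let $Y_1,\dots,Y_q$ be disjoint subsets of $X$ with union $Y$, and let $W\subseteq V$ satisfy $f(W\cap Y)\le f(Y)$. Then*

$$\sum_{j=1}^q\big(a(W\cap Y_j)-a(Y_j)\big)\le b(W\cap Y)-b(Y).$$

PROOF: Put $D_j=Y_j-W$. The minimum in (7) does not increase when $Y_j$ is replaced by a subset. Hence

$$
\begin{aligned}
a(W\cap Y_j)-a(Y_j)&\le f\big(X-(W\cap Y_j)\big)-f(X-Y_j)\\
&=f(D_j\mid X-Y_j)\ \le\ f\big(D_j\mid (X-Y)\cup D_{<j}\big).
\end{aligned}
$$

The last terms sum to

$$f\big(X-(W\cap Y)\big)-f(X-Y)=b(W\cap Y)-b(Y)+f(W\cap Y)-f(Y),$$

which proves the lemma. ∎

**Proof of Theorem 11** For every sequence $s_1,\dots,s_{3k}$ of distinct elements, do the following. For $k\le i\le2k$, compute a set $W_i$ minimizing $f$ among the sets that contain $s_1,\dots,s_i$ and avoid $s_{i+1},\dots,s_{3k}$. For $k<i\le2k$, put

$$C_i=W_{i-1},\qquad D_i=V-(W_{i-1}\cup W_i),$$

and add to $\mathcal R$ the ground set $W_i-W_{i-1}$ of $f^{C_i,D_i}$ and all extreme subsets of $f^{C_i,D_i}$. The size and time bounds follow from Theorem 4 and Lemma 5.

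Given $X$, let $Y_1,\dots,Y_{3k}$ attain $\delta$, and consider a sequence with $s_j\in Y_j$. Let $T_j$ consist of the elements of $Y_j$ that no $W_i$ separates from $s_j$. Then $s_j\in T_j$. Put $\mu=b(T_{\le k})+b(T_{>2k})$.

*Step 1: trimming changes the sum of the values $a$ only slightly.* We claim that

$$\sum_{j=1}^{3k}a(T_j)\le3k\delta+2\mu. \tag{10}$$

If a set $Y$ avoids $s_{i+1},\dots,s_{3k}$, then $f(W_i\cup Y)\ge f(W_i)$, and so $f(W_i\cap Y)\le f(Y)$ by submodularity.

We transform the sets $Y_j$ into the sets $T_j$ in two passes. In the first pass, for $i=2k,2k-1,\dots,k$, intersect each of the first $i$ current sets with $W_i$. Let $E_i$ be the union of these $i$ sets just after this step, and let $E_{2k+1}$ be the original set $Y_{\le2k}$.

Just before step $i$, the union of the first $i$ sets is contained in $E_{i+1}$. By Lemma 12 and the monotonicity of $b$, the step increases the sum of the values $a$ by at most $b(E_i)-b(E_{i+1})$. These bounds telescope. We have $E_k=T_{\le k}$, and (9) gives $-b(E_{2k+1})\le b(T_{>2k})$. So the first pass adds at most $\mu$.

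In the second pass, for $i=k,k+1,\dots,2k$, intersect each current set of index greater than $i$ with $V-W_i$. By the symmetry of $f$, this is the first pass with the indices reversed. It starts from a union disjoint from $T_{\le k}$ and ends with the union $T_{>2k}$. Hence it also adds at most $\mu$, and (10) follows.

*Step 2: two middle sets are good.* By (8) and monotonicity, $b(T_{\le k})\le\alpha a(T_j)$ for all $j\le k$, and $b(T_{>2k})\le\alpha a(T_j)$ for all $j>2k$. So the first $k$ and last $k$ terms in (10) sum to at least $k\mu/\alpha=4\mu$. For $k<i\le2k$, define

$$\sigma_i=I(T_i;\bar X\mid T_{<i})+I(T_i;\bar X\mid T_{>i}).$$

By (2) and (9), $\sum_i\sigma_i\le2\mu$. Together with (10), this yields

$$\sum_{k<i\le2k}\big(a(T_i)+\sigma_i\big)\le3k\delta.$$

The $k\ge4$ terms are nonnegative. Hence at least two indices $i$ satisfy $a(T_i)+\sigma_i\le3k\delta/(k-1)\le4\delta$.

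*Step 3: each good set contains an anchor.* For such an index, write $T,\sigma,C,D$ for $T_i,\sigma_i,C_i,D_i$, and put $P=T_{<i}$ and $Q=T_{>i}$. Then $P\subseteq C$, $Q\subseteq D$ and $T\subseteq W_i-W_{i-1}$.

Let $R$ be an inclusionwise minimal minimizer of $f^{C,D}$ among the nonempty subsets of $T$. It is an extreme subset or the whole ground set of $f^{C,D}$, so $R\in\mathcal R$. We have

$$f(T\mid P)=f(T\mid P\cup\bar X)+I(T;\bar X\mid P)\le a(T)+I(T;\bar X\mid P),$$

and the same holds for $Q$. Consequently,

$$f(R\mid C)+f(R\mid D)\le f(T\mid C)+f(T\mid D)\le f(T\mid P)+f(T\mid Q)\le2a(T)+\sigma. \tag{11}$$

By monotonicity of $I$ and (3),

$$
\begin{aligned}
I(R;C\cap X\mid\bar X)&\le f(T\mid\bar X)+f(T\mid Q)\le2a(T)+I(T;\bar X\mid Q),\\
I(R;D\cap X\mid\bar X)&\le f(T\mid\bar X)+f(T\mid P)\le2a(T)+I(T;\bar X\mid P).
\end{aligned}\tag{12}
$$

Moreover,

$$f(R\mid\bar X)=f(R\mid\bar X\cup C)+I(R;C\cap X\mid\bar X)\le f(R\mid C)+I(R;C\cap X\mid\bar X),$$

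and the same holds for $D$. Averaging the two bounds and using (11) and (12), we get $f(R\mid\bar X)\le3a(T)+\sigma$. The minimum in (7) for $R$ is at most $\sigma/2$, as one sees by trying $P$ and $Q$. Hence

$$a(R)\le3a(T)+\tfrac54\sigma\le12\delta.$$

Let $R$ and $R'$ be obtained from two good indices $i<i'$. They are disjoint and avoid $s_1\in X$. Since $R'\subseteq D_i\cap X$, inequality (12) gives $I(R;R'\mid\bar X)\le2a(T_i)+\sigma_i\le8\delta$. So they form an anchor pair. ∎

Deleting an anchor pair may also delete terms that hold $X$ together, and so may create many loose blocks. The next lemma shows that all but a few such blocks have a large value of $I(Z;R)$.

**Lemma 13** *Let $R,R'$ be an anchor pair of $X$, and let $h=f^{R,R'}$. Let $Z_1,\dots,Z_{3k}$ be pairwise disjoint nonempty subsets of $X-(R\cup R')$ with $h(Z_t\mid\bar X)\le\delta$ for all $t$. Then some $Z_t$ satisfies*

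$$I(Z_t;R)\ge f(X)-45\alpha\delta.$$

PROOF: Let $Z_1$ have the smallest value of $a$, and put $x=a(Z_1)$. For $t\ge2$, write $Z=Z_t$ and $A=Z_{<t}$, and define

$$\tau_t=I(Z;\bar X\cup R\mid A)+I(Z;\bar X\cup R'\mid A).$$

The hypothesis says that $f(Z\mid\bar X\cup R)+f(Z\mid\bar X\cup R')\le2\delta$.

We have $f(Z\mid A)\le f(Z\mid\bar X\cup R)+I(Z;\bar X\cup R\mid A)$, and the same holds for $R'$. Hence $f(Z\mid A)\le\delta+\tau_t/2$. By (2) and (3),

$$
\begin{aligned}
f(Z\mid\bar X)&=f(Z\mid\bar X\cup R)+I(Z;R\mid\bar X)\\
&\le f(Z\mid\bar X\cup R)+I(R';R\mid\bar X)+I(Z;R\mid\bar X\cup R')\\
&\le f(Z\mid\bar X\cup R)+8\delta+f(Z\mid\bar X\cup R')+f(Z\mid A)\\
&\le11\delta+\tau_t/2.
\end{aligned}
$$

Also $I(Z;\bar X\mid A)\le\tau_t/2$. Thus (7) gives

$$x\le a(Z_t)\le11\delta+\tfrac34\tau_t. \tag{13}$$

Next, by (2), (3) and (8),

$$
\begin{aligned}
\sum_{t\ge2}I(Z_t;\bar X\cup R\mid Z_{<t})&\le f(\bar X\cup R\mid Z_1)+f(\bar X\cup R\mid R')\\
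&\le b(Z_1)+b(R')+2f(R\mid\bar X)\ \le\ \alpha(x+36\delta).
\end{aligned}
$$

The same bound holds with $R$ and $R'$ exchanged. Since $3k-1\ge9\alpha$, averaging (13) over $t\ge2$ gives $x\le11\delta+(x+36\delta)/6$. Therefore $x\le21\delta$.

Finally, (8) gives $f(Z_1)\ge f(X)-(\alpha-1)x$, while (9) and (8) give

$$f(Z_1\mid R)\le f(Z_1\mid\bar X)+I(Z_1;\bar X\mid R)\le x+b(R)+b(R')\le x+24\alpha\delta.$$

Hence $I(Z_1;R)=f(Z_1)-f(Z_1\mid R)\ge f(X)-\alpha x-24\alpha\delta\ge f(X)-45\alpha\delta$. ∎

## 5 Computing α-Extreme Subsets

The algorithm deletes an anchor pair and marks the blocks $Z$ with large $I(Z;R)$. If at most one marked block lies outside $X$, then Lemma 9 recovers $X$. Otherwise it deletes two marked blocks outside $X$ in place of the anchors. This removes the heavy contribution without weakening the inside of $X$.

Put $L=180\alpha$. In the description below, a choice that leaves a ground set of fewer than two elements is skipped.

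**Algorithm** PerturbedExtremeSubsets

**Input:** A symmetric submodular function $f$ on $V$ and an integer $\alpha\ge1$.

**Output:** A family $\mathcal L\supseteq\mathcal X_\alpha(f)$.

1. Initialize $\mathcal L$ to all sets with fewer than $3k$ elements, and compute the family $\mathcal R$ of Theorem 11.
2. For all disjoint $R,R'\in\mathcal R$ and all $(\pi,\eta)\in\Pi(f^{R,R'},L)$, perform steps 3 and 4.
3. For each of the at most $n+1$ families $\mathcal H=\{Z\in\pi\mid I(Z;R)\ge\theta\}$, $\theta\in\mathbb R$, and each index set $J$ with $|J|\le21L$, add $R\cup R'\cup\mathrm{Decode}(f^{R,R'},\pi,\eta,\mathcal H,J)$ to $\mathcal L$.
4. For all distinct blocks $C,D$ of $\pi$, all $(\pi',\eta')\in\Pi(f^{C,D},L)$ and each index set $J$ with $|J|\le21L$, add $\mathrm{Decode}(f^{C,D},\pi',\eta',\emptyset,J)$ to $\mathcal L$.
5. Remove $\emptyset$ and $V$ from $\mathcal L$, and return it.

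**Proof of Theorem 2** The loops are nested to constant depth, and each ranges over $n^{O(\alpha)}$ choices. Theorems 6 and 11 therefore give the stated size and running time.

Let $X$ be $\alpha$-extreme. If $|X|<3k$, it is listed in step 1. Otherwise let $\delta$ be its scale, and take an anchor pair $R,R'\in\mathcal R$. Put $h=f^{R,R'}$ and $X'=X-(R\cup R')$. The complement of $X'$ in the ground set of $h$ is $\bar X$. Hence, by (8),

$$h(X')=h(\bar X)=\tfrac12\big(b(R)+b(R')\big)\le12\alpha\delta.$$

Choose $(\pi,\eta)\in\Pi(h,L)$ that fits $X'$, and let $\mathcal H$ be the family in step 3 for $\theta=f(X)-45\alpha\delta$. Every loose block $Z$ satisfies $h(Z\mid\bar X)\le2h(X')/L\le\delta$. By Lemma 13, fewer than $3k$ loose blocks are missing from $\mathcal H$.

*Case 1: at most one block of $\mathcal H$ lies in $\bar X$.* Apply Lemma 9 to $h$ and $X'$ with $t=3k\le L$. It shows that step 3 adds $X$ to $\mathcal L$.

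*Case 2: two blocks $C,D\in\mathcal H$ lie in $\bar X$.* Then

$$f(X\mid C)=f(X)-I(C;X)\le f(X)-I(C;R)\le45\alpha\delta,$$

and the same holds for $D$. Thus $h'=f^{C,D}$ satisfies $h'(X)\le45\alpha\delta$. Choose $(\pi',\eta')\in\Pi(h',L)$ that fits $X$. Every loose block $Z$ of $\pi'$ satisfies

$$
\begin{aligned}
f(Z\mid\bar X)&\le\tfrac12\big(f(Z\mid\bar X-D)+f(Z\mid\bar X-C)\big)\\
&=h'\big(Z\mid\bar X-(C\cup D)\big)\ \le\ 2h'(X)/L\ \le\ \delta/2.
\end{aligned}
$$

By Lemma 10, there are fewer than $3k$ such blocks. Lemma 9, applied to $h'$ with the empty set of marked blocks, shows that step 4 adds $X$ to $\mathcal L$. ∎

We now give two applications. Let $\mathcal I\subseteq2^V$ be closed under taking subsets and given by a membership oracle. Call its nonempty members other than $V$ *feasible*, and assume that one exists.

**Corollary 14** *Let $f_1,\dots,f_m$ be symmetric submodular functions on $V$. Let $\Phi$ be a real function on the product of their ranges, such that raising any one argument by $t>0$ raises $\Phi$ by an amount in $[t,\alpha t]$. Then a feasible set minimizing $\Phi(f_1(X),\dots,f_m(X))$ can be found with $mn^{O(\alpha)}$ oracle calls and operations.*

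PROOF: Compute $\mathcal L$ for $f=\sum_if_i$, and return its best feasible member. Let $X$ be optimal, and let $Y\subseteq X$ be given by Lemma 1. Then $Y$ is feasible and belongs to $\mathcal L$. Changing the arguments of $\Phi$ one at a time shows that the cost of $Y$ minus the cost of $X$ equals

$$\sum_iw_i\big(f_i(Y)-f_i(X)\big)\quad\text{for some }w_1,\dots,w_m\in[1,\alpha].$$

This is at most $0$, because $\sum_iw_if_i$ is an $\alpha$-perturbation of $f$. ∎

No convexity or concavity of $\Phi$ is required, and the objective need not be submodular.

For example, let a cut of a hypergraph cost $\rho(F)$, where $F$ is its set of hyperedges, as in the cooperative cuts of [12]. Suppose that all marginal costs of each hyperedge $e$ lie in a given interval $[w(e),\alpha w(e)]$ with $w(e)>0$. Then a cheapest cut can be found in polynomial time for fixed $\alpha$, whatever the rank. This covers monotone submodular costs of total curvature $c<1$, with $\alpha=1/(1-c)$.

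Some restriction is needed. Costs of curvature $1$ include global label minimum cut, which has no polynomial-time algorithm under the Exponential Time Hypothesis [11]. The Appendix shows that the exponent in Corollary 14 is also optimal up to a constant factor.

**Corollary 15** *Let $f$ and $\alpha$-perturbations $g_1,\dots,g_N$ of $f$ be given. Among the vectors $(g_1(X),\dots,g_N(X))$ of feasible sets $X$, only $n^{O(\alpha)}$ are Pareto-minimal. They can all be found, with sets attaining them, using $Nn^{O(\alpha)}$ oracle calls and operations.*

PROOF: By Lemma 1 and Theorem 2, the vector of every feasible set is coordinatewise at least the vector of a feasible member of $\mathcal L$. So it suffices to compare these members with one another. ∎

In particular, for fixed $\alpha$ we can minimize $\max_ig_i(X)$, or minimize one $g_i$ subject to upper bounds on the others, in polynomial time with $N$ part of the input. For unrelated objectives and unbounded $N$, such problems are NP-hard already in graphs [1].

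## 6 Conclusion

Extreme subsets give a list of linear size for one symmetric submodular function [16], and Karger's theorem gives a list of polynomial size for the minimum cuts of a graph under bounded perturbations [13]. We have shown that a list of size $n^{O(\alpha)}$ exists, and can be computed, for the extreme subsets of all $\alpha$-perturbations of any symmetric submodular function.

The constant in our exponent is large, and we have not tried to reduce it. We do not know whether $|\mathcal X_\alpha(f)|=O(n^{\lceil\alpha\rceil})$ for every fixed $\alpha$. This bound would agree with Theorem 4 and match Lemma 3.

## References

[1] A. Armon and U. Zwick, Multicriteria global minimum cuts, Algorithmica, 46 (2006) 15–26.

[2] C. Beideman, K. Chandrasekaran and W. Wang, Approximate minimum cuts and their enumeration, arXiv:2211.16747.

[3] C. Beideman, K. Chandrasekaran and C. Xu, Multicriteria cuts and size-constrained k-cuts in hypergraphs, arXiv:2006.11589.

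[4] Y. Bilu and N. Linial, Are stable instances easy?, Combinatorics, Probability and Computing, 21 (2012) 643–660.

[5] K. Chandrasekaran and C. Chekuri, Hypergraph k-cut for fixed k in deterministic polynomial time, Proc. FOCS (2020).

[6] K. Chandrasekaran, C. Chekuri and W. Zhu, Multiobjective hypergraph min-cut in quasi-polynomial time, arXiv:2609.04389.

[7] K. Chandrasekaran, C. Xu and X. Yu, Hypergraph k-cut in randomized polynomial time, Proc. SODA (2018).

[8] M. X. Goemans and J. A. Soto, Symmetric submodular function minimization under hereditary family constraints, arXiv:1007.2140.

[9] S. Iwata, L. Fleischer and S. Fujishige, A combinatorial strongly polynomial algorithm for minimizing submodular functions, J. ACM, 48 (2001) 761–777.

[10] S. Iwata and H. Konno, A unified approach to minimizing symmetric submodular functions, arXiv:2605.01473.

[11] L. Jaffke, P. T. Lima, T. Masařík, M. Pilipczuk and U. S. Souza, A tight quasi-polynomial bound for global label min-cut, Proc. SODA (2023).

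[12] S. Jegelka and J. Bilmes, Graph cuts with interacting edge weights: examples, approximations, and algorithms, Mathematical Programming, 162 (2017).

[13] D. R. Karger and C. Stein, A new approach to the minimum cut problem, J. ACM, 43 (1996) 601–640.

[14] K. Kawarabayashi and M. Thorup, Deterministic edge connectivity in near-linear time, J. ACM, 66 (2019).

[15] D. Kogan and R. Krauthgamer, Sketching cuts in graphs and hypergraphs, Proc. ITCS (2015).

[16] H. Nagamochi, Minimum degree orderings, Algorithmica, 56 (2010) 17–34.

[17] H. Nagamochi, K. Nishimura and T. Ibaraki, Computing all small cuts in an undirected network, SIAM J. Discrete Mathematics, 10 (1997) 469–481.

[18] S. Oum and M. Sokołowski, Polynomial-size encoding of all cuts of small value in integer-valued symmetric submodular functions, arXiv:2603.10710.

[19] M. Queyranne, Minimizing symmetric submodular functions, Mathematical Programming, 82 (1998) 3–12.

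[20] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA (2012).

[21] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, J. Combinatorial Theory (B), 80 (2000) 346–355.

[22] T. Watanabe and A. Nakamura, Edge-connectivity augmentation problems, J. Computer and System Sciences, 35 (1987) 96–144.

## Appendix

### Proof of Lemma 3

Join two vertices $s$ and $t$ by $r\ge2$ internally disjoint paths, each with $\ell\ge2$ edges of weight $1$. The graph has $n=r(\ell-1)+2\le r\ell$ vertices. Choosing one edge from each path gives a cut $F$, which we call a *transversal*. There are $\ell^r\ge(n/r)^r$ transversals.

Fix a transversal $F$, and raise the weights of all edges outside it to $\alpha$. Then $F$ has weight $r$. Any other cut separating $s$ from $t$ meets every path and uses an edge outside $F$, so its weight is at least $r-1+\alpha>r$. A cut that does not separate $s$ from $t$ contains two edges of one path, so its weight is at least $1+\alpha>r$. Hence $F$ is the unique minimum cut. ∎

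### A lower bound for nonlinear costs

In the same graph, let a set of edges pay $2+2r(j-1)$ for each path that it meets in $j\ge1$ edges. Every transversal costs $2r$, and every other cut costs at least $2r+2$.

Now lower the cost of one hidden transversal by $1$. All marginal costs lie in $[1,2r+1]$, so Corollary 14 applies with $\alpha=2r+1$. The hidden transversal is the unique optimum, and it is the only edge set whose cost has changed. A deterministic algorithm must therefore evaluate the cost at least $\ell^r-1\ge(n/r)^r-1$ times in the worst case.
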